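# Sharp Limits of Monetary Mechanisms for Cooperative Data Exchange with a Linear Price on Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heidarzadeh, Tyagi, Shakkottai and Sprintson showed that payments can always stabilize cooperative data exchange among selfish users, with minimum sum-rate and minimum sum-payment at once. They were motivated by an impossibility result for users who care about delay, but their utility function has no delay term. This paper determines how much sensitivity to delay their guarantees can absorb. We keep unit transmission costs and packet values, use linear coding of unsplit packets over a large field, and let each of the $n$ users lose $\alpha$ per round of delay. In the worst case over instances, the guarantees first fail at three different prices. An optimal solution can fail to exist at $\alpha=(4+o(1))/n^2$, a stable solution of minimum sum-rate at $(27/2+o(1))/n^2$, and any stable solution at $(1+o(1))/n$. For each threshold we give an explicit instance and a matching existence theorem. We also show that a stable solution can be found in polynomial time for $\alpha\le 4/n^2$, while finding one is NP-hard for $K/n^2\le\alpha\le 1/n$, where $K$ is an absolute constant.

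## I. Introduction

In the cooperative data exchange (CDE) problem [2]–[4], each of $n$ users holds part of a set $X$ of packets. The users take turns broadcasting coded packets over a lossless channel until all of them know $X$. When the users are selfish, any group that jointly holds $X$ may leave and run its own exchange. Heidarzadeh, Tyagi, Shakkottai and Sprintson [1] proved that money removes this threat at no cost in efficiency. Every instance has a stabilizing solution that minimizes both the sum-rate and the sum-payment, and such a solution can be found efficiently.

The motivation given in [1] is an earlier result: without money, the grand coalition cannot always be stabilized if the users care about both rate and *delay*. The model of [1] adds money, but it also drops delay. It therefore leaves open whether money works for users who dislike waiting.

We answer this question when delay has a common linear price $\alpha$, measured in units of the cost of one transmission. The case $\alpha=0$ is that of [1]. For every fixed $\alpha>0$ the answer is negative, since instances with no stable solution exist for all $n\ge 6+1/\alpha$. More precisely, we locate the price at which each of the following guarantees first fails, up to a factor $1+O(1/n)$. The table assumes $n\ge15$.

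| Guarantee | Holds for all instances if | Fails for some instance at |
|---|---|---|
| An optimal solution exists | $\alpha\le \dfrac{4}{n^2}$ | $\alpha=\dfrac{4}{(n-3)^2}$ |
| A stable solution of minimum sum-rate exists | $\alpha\le\dfrac{27}{2(n+7)^2}$ | $\alpha=\dfrac{27}{2(n-13)^2}$ |
| A stable solution exists | $\alpha\le\dfrac1n$ | $\alpha=\dfrac1{n-6}$ |

Between the last two thresholds, money can keep the users together, but in some instances only if they make redundant transmissions. Unless P = NP, efficient computation also ends at order $1/n^2$. We do not study the max-min utility guarantee of [1].

The constants $4$ and $27/2$ come from a coding result (Lemma 7), which bounds how much total delay extra transmissions can save.

### A. Related Work

The closest work is [1]. Our Lemma 1 follows the summation of utilities in [1, Lemma 3]. Our Lemma 2 adds delays to an argument from [1, Lemma 7], which shows that outsiders with enough packets can decode a coalition's transmissions; see also [5]. We know the non-monetary impossibility result only through its description in [1, Sec. I-A]. It treats rate and delay as separate criteria and excludes payments, whereas our instances defeat all balanced payments.

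The rate region of CDE and its submodular structure are developed in [3], [4], and the uncrossing of tight sets in Lemma 7 is standard in that theory. The coalitional and fairness formulations in [6], [7] concern rates only. Games involving delay appear in [8], [9], which develop non-cooperative and coalition-formation schemes for reducing delay in coded exchange. Our measure of delay is the analogue, for general linear codes, of their decoding delay. Core stability has also been studied in data exchange economies [10]–[12], which have no coding or shared channel. We are not aware of earlier bounds on the price of delay that a stable exchange can tolerate.

## II. Problem Setup

Let $N=\{1,\dots,n\}$. User $i$ holds $X_i\subseteq X$ and wants $\overline X_i=X\setminus X_i$, and $\bigcup_i X_i=X$. Write $d_i=|\overline X_i|$, and let $d_{\min}$ and $d_{\max}$ be the smallest and largest of these numbers. For nonempty $A\subseteq N$, let $d(A)=|\bigcap_{i\in A}\overline X_i|$. A set $S$ with $d(S)=0$ is a *coalition*, and it is *minor* if $S\ne N$. For a vector $y$, we write $y(A)=\sum_{i\in A}y_i$.

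The exchange proceeds in rounds. In each round one user broadcasts one linear combination, over a sufficiently large finite field, of what it knows. Packets are not split. The *knowledge* of a user is the span of the encoding vectors of its own packets and of all broadcasts so far. A user is *idle* in a round if the broadcast already lies in its knowledge. In particular, the sender is idle.

A *schedule* $\sigma$ for a coalition $S$ is a sequence of rounds, with senders in $S$, after which all users of $S$ are omniscient. Let $r_i$ be the number of rounds in which $i$ transmits, so that the length $|\sigma|$ is the sum-rate. The *delay* $e_i$ is the number of rounds in which $i$ is idle and not yet omniscient. Thus $i$ becomes omniscient at time $d_i+e_i$. The *total delay* is $E(\sigma)=\sum_{i\in S}e_i$.

Payments pass through a broker, as in Algorithm 2 of [1]. User $i$ receives $p_i^+\ge0$ and pays $p_i^-\ge0$, with $p^+(S)=p^-(S)$. This common total is the *sum-payment*.

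**Definition 1 (Utility).** Given a price $\alpha>0$, the utility of user $i$ is
$$u_i(\sigma,p)=(p_i^+-r_i-\alpha e_i)+(d_i-p_i^-).$$

**Definition 2 (Rationality).** A pair $(\sigma,p)$ for $S$ is *rational* if both brackets above are nonnegative for every $i\in S$. Only rational pairs are considered.

**Definition 3 (Feasibility).** A pair for $N$ is a *feasible*, or *stable*, solution if no minor coalition has a pair that gives each of its members at least as much utility, and some member strictly more.

**Definition 4 (Optimality).** A feasible solution is *optimal* if no feasible solution has a smaller sum-rate or a smaller sum-payment.

Setting $\alpha=0$ recovers the definitions of [1].

Define $\operatorname{cost}(\sigma)=|\sigma|+\alpha E(\sigma)$. Let $c(S)$ and $R(S)$ be the minimum cost and the minimum length of a schedule for $S$. We write $R=R(N)$ for the *minimum sum-rate*, and $R_0=\min_S R(S)$, where $S$ ranges over all coalitions. Finally, $E^*$ denotes the least total delay of a schedule for $N$ of length $R$.

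## III. Proposed Instances and Bounds

In a *block instance*, the users are divided into at least two groups, and $X$ is divided into blocks, one per group. Each user holds every packet outside the block of its group.

### A. Instance 1

Let $m=\lfloor (n-1)/2\rfloor$. Take the block instance with $m$ groups of two users and blocks of $m-1$ packets. Add $n-2m\in\{1,2\}$ users who hold nothing.

The empty users force a long schedule. In their presence, expelling any paired user lowers the total delay without lengthening the schedule, so each paired user must be charged for being present. These charges can add up to more than the paired users would spend on their own.

**Theorem 1.**

(a) *If $n\ge3$ and $\alpha\le1/n$, every instance has a feasible solution with sum-payment $c(N)$. It has minimum sum-payment and maximum sum-utility among all feasible solutions.*

(b) *If $n\ge7$ and $\alpha\ge1/(n-6)$, Instance 1 has no feasible solution.*

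### B. Instance 2

The block instance $I(n_1,n_2,k_1,k_2)$ has groups $N_1$ and $N_2$ of sizes $n_1$ and $n_2$, with blocks of sizes $k_1\le k_2$. Each remaining user is a *helper*, and forms its own group with a block of size $k_1+k_2$. There are at least $k_1$ helpers.

No helper can transmit in a schedule of minimum sum-rate. A single extra round lets every helper transmit once, which can remove almost all of the delay.

**Theorem 2.**

(a) *If $n\ge3$ and $\alpha\le \frac{27}{2(n+7)^2}$, every instance has a feasible solution of sum-rate $R$.*

(b) *If $n\ge14$ and $\alpha\ge\frac{27}{2(n-13)^2}$, some instance with $n$ users has no feasible solution of sum-rate $R$.*

**Theorem 3.**

(a) *If $n\ge4$ and $\alpha\le4/n^2$, every instance has an optimal solution with sum-rate $R$ and maximum sum-utility.*

(b) *If $n\ge15$ and $\frac{4}{(n-3)^2}\le\alpha\le\frac{27}{2(n+7)^2}$, some instance with $n$ users has no optimal solution.*

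The interval in Theorem 3(b) is nonempty for every $n\ge15$.

### C. Computation

To specify a solution it suffices to give the sequence of senders and the payments, since the coding coefficients can be drawn at random. Here $\alpha$ is a rational number.

**Theorem 4.**

(a) *If $n\ge4$ and $\alpha\le4/n^2$, a feasible solution of sum-rate $R$ can be found in polynomial time.*

(b) *There is a constant $K$ such that finding a feasible solution is NP-hard for every polynomial-time computable price $\alpha(n)$ that satisfies $K/n^2\le\alpha(n)\le1/n$ for all large $n$.*

We do not determine the best constant in Theorem 4.

## IV. Proofs of Theorems

### A. Preliminaries

Every pair $(\sigma,p)$ for $S$ has sum-utility $\sum_{i\in S}d_i-\operatorname{cost}(\sigma)$. By rationality, its sum-payment is at least $\operatorname{cost}(\sigma)$.

**Lemma 1.** *If $(\sigma,p)$ is feasible, then the charges $y_i=d_i-u_i(\sigma,p)$ satisfy*
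$$y(N)=\operatorname{cost}(\sigma),\qquad y(S)\le c(S)\ \text{ for every minor coalition } S.\tag{1}$$
*Conversely, if $y$ satisfies (1) and $0\le y_i\le d_i$ for all $i$, then $\sigma$ is part of a feasible solution with sum-payment $\operatorname{cost}(\sigma)$.*

*Proof:* The equality follows by summing utilities. Suppose that $y(S)>c(S)$, and choose $y_i'<y_i\le d_i$ for $i\in S$ with $y'(S)=c(S)$. Let $S$ run a cheapest schedule, with rates $r_i'$ and delays $e_i'$. Let $i$ pay $\max\{y_i',0\}$ and receive $r_i'+\alpha e_i'+\max\{-y_i',0\}$. These payments are balanced and rational, and each $i\in S$ obtains $d_i-y_i'>u_i(\sigma,p)$. This contradicts feasibility.

For the converse, set $p_i^+=r_i+\alpha e_i$ and $p_i^-=y_i$. This pair is rational, and by (1) no minor coalition can raise its sum-utility. ∎

Suppose that every $N\setminus\{i\}$ is a coalition with $c(N\setminus\{i\})\le\bar c$. Summing (1) over these coalitions shows that every feasible solution satisfies
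$$(n-1)\operatorname{cost}(\sigma)\le n\bar c.\tag{2}$$

Given senders $s_1,s_2,\dots$, the *generic* scheme broadcasts $\sum_{x\in X_{s_t}}\xi_{t,x}\,x$ in round $t$, where the $\xi_{t,x}$ are independent indeterminates. We regard all users of $N$ as listening. An inclusion between the knowledge of two users then persists in all later rounds. We use four standard facts.

- **(F1)** A user is idle if and only if its knowledge contains that of the sender.
- **(F2)** The number of dimensions gained by user $i$ is the size of a maximum matching between the rounds and $\overline X_i$, where round $t$ is adjacent to the packets of $X_{s_t}$. No linear scheme with the same senders, over any field, gives $i$ more.
- **(F3)** All users become omniscient if and only if $r(N\setminus A)\ge d(A)$ for all nonempty $A\subseteq N$ [3].
- **(F4)** If some rounds are deleted, a user who was not idle in a retained round is still not idle in it.

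Fact (F1) holds because the knowledge before round $t$ does not involve the $\xi_{t,x}$. For (F2), the rank of a matrix whose nonzero entries are distinct indeterminates is its matching number [13]. Any other linear scheme becomes a specialization of the generic one once earlier broadcasts are subtracted from each packet. Fact (F3) follows from (F2) by Hall's theorem, and (F4) holds because deletion only shrinks knowledge.

Suitable elements of a large finite field attain all the generic ranks simultaneously. When bounding lengths and delays, we may therefore take all schedules to be generic and identify them with their sequences of senders.

An omniscient user *finishes* a sequence by transmitting until all users concerned are omniscient. By (F1), this adds no delay.

**Lemma 2.** *Let $\sigma$ be a schedule for $S$, and let $L$ be the first time at which a member of $S$ is omniscient. Then $N$ has a schedule of length at most $\max\{|\sigma|,d_{\max}\}$ and total delay at most $E(\sigma)+(n-|S|)L$.*

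*Proof:* Keep the first $L$ rounds, and let that member finish. No delay in $S$ increases, and each $i\notin S$ has delay at most $L$. If $i\notin S$ has no delay, it is omniscient at time $d_i$. Otherwise, by (F1), its knowledge comes to contain that of a member of $S$ during the first $L$ rounds. It is then omniscient by time $|\sigma|$. ∎

**Lemma 3.** *Let $\rho$ and $\kappa$ be sequences of senders, and let $A_t$ be the set of users idle in round $t$ of $\kappa$ when $\kappa$ is run after $\rho$. Suppose that $j$ is omniscient after $\rho\kappa$. Form $\sigma_j$ by running $\rho$, then the rounds $t$ of $\kappa$ with $j\notin A_t$, and then letting $j$ finish. Then $\sigma_j$ is a schedule for $N$, and the delay that user $i$ incurs after $\rho$ is at most $|\{t: i\in A_t,\ j\notin A_t\}|$.*

*Proof:* The number of retained rounds equals the number of dimensions that $j$ lacks after $\rho$. By (F4), $j$ gains in each of them, so it can finish. The bound on the delay also follows from (F4). ∎

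Apply Lemma 3 with $\rho$ empty, $\kappa$ a shortest schedule for $N$, and $d_j=d_{\min}$. User $i$ is idle in $R-d_i$ rounds of $\kappa$, so its delay in $\sigma_j$ is at most $\min\{R-d_i,d_{\min}\}$. User $j$ has no delay. Hence $\sigma_j$ has length $R$, and
$$E^*\le(n-1)d_{\min},\qquad R\le d_{\max}+d_{\min}.\tag{3}$$
The second inequality is due to [2].

### B. Proof of Theorem 1

**Lemma 4.** *Let $n\ge3$, let $\sigma$ be a schedule for $N$, and let $0\le\eta\le d_{\min}$ satisfy*
$$n\eta\le\operatorname{cost}(\sigma)\le R+\min\{d_{\min},(n-1)\eta\}.$$
*Then there is a vector $y$ with $\eta\le y_i\le d_i$ and $y(N)=\operatorname{cost}(\sigma)$, such that $y(S)=|S|\eta$ for every coalition with $R(S)<R$.*

*Proof:* Fix a user $z$ with $d_z=d_{\max}$. Start from $y_i=\eta$. Raise the coordinates toward $d_i$ one at a time, beginning with $y_z$, until their sum is $\operatorname{cost}(\sigma)$. This is possible because (3) gives $\operatorname{cost}(\sigma)\le d_{\max}+2d_{\min}\le\sum_i d_i$.

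If $R(S)<R$, then Lemma 2 gives $R=d_{\max}$, so $z\notin S$. In this case $\operatorname{cost}(\sigma)\le d_z+(n-1)\eta$, so only $y_z$ was raised. ∎

The next lemma stabilizes schedules whose cost is close to the minimum.

**Lemma 5.** *Let $n\ge3$ and $\alpha\le1/n$. Let $\sigma$ be a schedule for $N$ with $\operatorname{cost}(\sigma)\le R+\alpha E^*$ and*
$$\gamma:=\operatorname{cost}(\sigma)-c(N)\le(1/n-\alpha)R_0.$$
*Then $\sigma$ is part of a feasible solution with sum-payment $\operatorname{cost}(\sigma)$.*

*Proof:* Put $g=c(N)-R\ge0$. By (3),
$$g+\gamma\le\alpha(n-1)d_{\min}\le d_{\min}.$$
Choose $\lambda\ge d_{\min}$ such that $\alpha\sum_{i\in N}\max\{\lambda-d_i,0\}=g$, and set
$$\eta=\gamma+\min\{g,\alpha\lambda\}.$$
Then $\eta\le d_{\min}$. Since $g\le(n-1)\alpha\lambda$, we have $g+\gamma\le(n-1)\eta$. Since $d_i\le R$ for all $i$,
$$n\eta\le n\gamma+\alpha n\lambda\le(1-\alpha n)R+g+\alpha\sum_i d_i\le R+g\le\operatorname{cost}(\sigma).$$
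Thus Lemma 4 provides a vector $y$, and it remains to verify (1).

Take a cheapest schedule for a minor coalition $S$. Let $\ell$ be its length, $E$ its total delay, and $L$ the first time at which a member of $S$ is omniscient. Put $h=n-|S|\ge1$.

*Case (i): $\ell\ge R$.* Here $c(N)-c(S)\le g$. We claim that also $c(N)-c(S)\le\alpha h\lambda$. If $L\le\lambda$, this follows from Lemma 2. If $L>\lambda$, every $i\in S$ has delay at least $\max\{\lambda-d_i,0\}$. Then $\alpha E\ge g-\alpha h\lambda$, which again gives the claim. Consequently $\operatorname{cost}(\sigma)-c(S)\le h\eta$, and
$$y(S)\le\operatorname{cost}(\sigma)-h\eta\le c(S).$$

*Case (ii): $\ell<R$.* Here $y(S)=|S|\eta$. Lemma 2 gives $g\le\alpha E+\alpha h\ell$. Since $d_i\le\ell$ for $i\in S$, the choice of $\lambda$ gives $g\ge\alpha|S|(\lambda-\ell)$. Using $\ell\ge R_0$, we obtain
$$c(S)=\ell+\alpha E\ge(1-\alpha n)\ell+\alpha|S|\lambda\ge n\gamma+\alpha|S|\lambda\ge y(S).$$

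Lemma 1 completes the proof. ∎

Part (a) of Theorem 1 is Lemma 5 applied to a cheapest schedule for $N$, for which $\gamma=0$.

For part (b), note that in a block instance the sender's whole group is idle. A user of another group is idle only if it is omniscient, by (F1).

Consider any schedule for $N$ in Instance 1. The empty users force a length of at least $k=|X|=m(m-1)$. Nobody is omniscient before time $m-1$. In every round at least two users are idle: the sender's pair, or everyone if the sender is an empty user. Hence the cost is at least $k+2\alpha(m-1)$.

Now remove a paired user $i$. Let its partner transmit $m-1$ times, which makes all other pairs omniscient, and let one of those users finish. The empty users are never idle, since the partner holds at least $m-1$ packets. Only the partner is delayed, and it is omniscient at time $2(m-1)\le k$. Thus $c(N\setminus\{i\})\le k+\alpha(m-1)$. By (1), any feasible solution has
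$$y_i\ge\alpha(m-1)\quad\text{for every paired user } i.$$

The set $P$ of paired users is a minor coalition. Let one user from each of $m-1$ pairs transmit once. The remaining pair is then omniscient and finishes in one round. Hence $c(P)\le m+2\alpha(m-1)$, and (1) requires $2m\alpha(m-1)\le m+2\alpha(m-1)$. It follows that
$$\alpha\le\frac{m}{2(m-1)^2}<\frac1{2m-4}\le\frac1{n-6}.$$
This proves part (b). ∎

### C. Proof of Theorem 2

The first lemma selects a good user $j$ for Lemma 3.

**Lemma 6.** *Let $A_1,\dots,A_H$, with $H\ge1$, be nonempty sets of users, any two of which are nested or disjoint, and let $M$ be their union. Suppose that a user $j_0$ lies outside exactly $D$ of these sets, and put $\theta=\min\{D/H,1/2\}$. Then some $j\in M$ satisfies*
$$\sum_{t:\,j\notin A_t}|A_t|\le|M|\,H\,\theta(1-\theta).$$

*Proof:* Put $x_t=|A_t|/|M|$. We choose $j$ at random and bound $\sum_t x_t\Pr[j\notin A_t]$. If $\theta=1/2$, a uniform $j\in M$ gives $\sum_t x_t(1-x_t)\le H/4$.

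Suppose that $\theta<1/2$. Then $j_0\in M$, and $\beta:=(1-\theta)^2>1/4$. Let $x^*$ be the largest $x_t$ with $j_0\notin A_t$, or $0$ if there is none. Let $b$ be the point of the interval $[\max\{1/2,\beta\},\,2\beta]$ nearest to $x^*$, and put $w=(b-\beta)/b^2$. Then $0\le wb\le1/2$, and so $w\le1$. With probability $w$ choose $j$ uniformly from $M$, and otherwise take $j=j_0$.

If $j_0\notin A_t$, the term of index $t$ is $f(x_t)$, where $f(x)=x(1-wx)$. The function $f$ increases on $[0,b]$, and $f(b)=\beta$. If $x_t>b$, then $b=2\beta$, so $wb=1/2$ and $b$ is the global maximizer of $f$. In either case the term is at most $(1-\theta)^2$.

If $j_0\in A_t$, the term is $wx_t(1-x_t)$. We claim that it is at most $wb(1-b)$. This is clear if $w=0$ or $b=1/2$. Otherwise $x^*\ge b>1/2$. The set that defines $x^*$ does not contain $j_0$, so $A_t$ either contains that set or is disjoint from it. Hence $x_t\ge b$ or $x_t\le1-b$, which proves the claim. Moreover,
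$$wb(1-b)=1+\beta-\Big(b+\frac\beta b\Big)\le(1-\sqrt\beta)^2=\theta^2.$$

The sum is therefore at most $D(1-\theta)^2+(H-D)\theta^2=H\theta(1-\theta)$. ∎

**Lemma 7.** *Every schedule $\sigma$ for $N$ of length $R+\Delta$ satisfies*
$$E^*-E(\sigma)\le\min\Big\{\frac{n^2\Delta}{4},\ \frac2{27}\big(n^2\Delta+nR_0\big)\Big\}.$$

*Proof:* We shorten $\sigma$ in three steps. The idea is that if many rounds must be deleted, then many users cannot be delayed afterwards.

*Step 1: a prefix that extends to length $R$.* Call $b\in\mathbb Z_+^N$ *admissible* if $b(A)\le R-d(A)$ for all nonempty $A\subseteq N$, and call $A$ *tight* if equality holds. Since $d$ is supermodular, the union of two intersecting tight sets is tight. The maximal tight sets are therefore disjoint.

By (F3), the rate vectors of schedules of length $R$ are exactly the admissible vectors of sum $R$. Let $r^*$ be one of them. For a maximal admissible vector $b'$, the maximal tight sets partition $N$, and summing over them gives $b'(N)\ge r^*(N)=R$. Thus every sequence with an admissible rate vector extends to a schedule of length $R$.

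Let $\sigma_0$ be the initial part of $\sigma$ up to the first time at which some user $j_0$ is omniscient, and let $a$ be its rate vector. Choose $b$ maximal among the admissible vectors with $b\le a$. Let $B_1,\dots,B_q$ be its maximal tight sets, where possibly $q=0$. Outside these sets, $a$ and $b$ agree. Applying (F3) to $\sigma$ gives
$$a(B_l)\le R+\Delta-d(B_l)=b(B_l)+\Delta.$$
So deleting at most $q\Delta$ rounds of $\sigma_0$ leaves a sequence $\rho$ with rate vector $b$.

Every idle round of a user in $\sigma_0$ counts toward $E(\sigma)$. By (F4), the total delay incurred during $\rho$ is thus at most $E(\sigma)$. Let $d_i'$ be the number of dimensions that $i$ lacks after $\rho$. Then
$$d_{j_0}'\le q\Delta,\qquad d_i'\le R-|\rho|\quad\text{for all } i.\tag{4}$$
The first bound follows from (F4), and the second holds because $\rho$ extends to length $R$.

The $d(B_l)$ packets that all users of $B_l$ lack can be matched only to rounds sent from outside $B_l$. Hence (F2) gives
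$$d_i'\ge d(B_l)-b(N\setminus B_l)=R-|\rho|\quad\text{for } i\in B_l.\tag{5}$$

*Step 2: a continuation with nested or disjoint idle sets.* Call a sequence $\kappa$ *closing* if, after $\rho\kappa$, at least one user is omniscient and so is every sender of $\kappa$. Let $\kappa$ be a shortest closing sequence, and let $H$ be its length. Any extension of $\rho$ to a schedule for $N$ is closing, and so is any schedule for a coalition. Therefore
$$H\le\min\{R-|\rho|,\,R_0\}.$$
If $H=0$, let an omniscient user finish after $\rho$. By (4), this gives $E^*\le E(\sigma)$. So assume that $H\ge1$. Then nobody is omniscient after $\rho$, and $q\ge1$ by (4).

Go through the rounds of $\kappa$ in order. Replace each sender by a user whose current knowledge contains the sender's and is inclusion-maximal among all users. The new sender could broadcast the old packet, so by (F2) no user's final dimension decreases. Before the replacement, the new sender already ended up omniscient, because its knowledge contained that of the old sender. Hence $\kappa$ remains closing.

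By (F1) and maximality, the set $A_t$ of users idle in round $t$ of $\kappa$ now consists of the users whose knowledge *equals* the sender's. Equality of knowledge persists, so any two of these sets are nested or disjoint. Every user of $M=\bigcup_tA_t$ is omniscient after $\rho\kappa$, and thus
$$d_i'+|\{t:i\in A_t\}|=H\le R-|\rho|\quad\text{for } i\in M.\tag{6}$$
By (5) and (6), $M$ is disjoint from every $B_l$. Hence $|M|\le n-q$.

*Step 3: choosing the user who finishes.* The user $j_0$ lies outside at most $d'_{j_0}\le q\Delta$ of the sets $A_t$. Take $j$ and $\theta$ from Lemma 6, so that $\theta H\le q\Delta$, and form $\sigma_j$ as in Lemma 3. By (4) for users outside $M$ and (6) for users in $M$, this schedule has length $R$. Therefore
$$E^*-E(\sigma)\le(n-q)H\theta(1-\theta).\tag{7}$$
The right side is at most $(n-q)q\Delta\le n^2\Delta/4$, which is the first bound.

For the second bound, put $\mu=q/n$ and $x=(\mu+\theta)/2$. We have $\mu\theta\le x^2$, $(1-\mu)(1-\theta)\le(1-x)^2$ and $x(1-x)^2\le4/27$. Hence
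$$(1-\mu)\theta(1-\theta)\le\frac{x^2(1-x)^2}{\mu}\le\frac2{27}\Big(1+\frac\theta\mu\Big).$$
Multiplying by $nH$ shows that the right side of (7) is at most
$$\frac2{27}\Big(nH+\frac{n^2\theta H}{q}\Big)\le\frac2{27}\big(nR_0+n^2\Delta\big).\qquad∎$$

We now prove part (a) of Theorem 2. Its hypothesis implies $\alpha(2n^2+27n)\le27$, and in particular $\alpha\le1/n$. Apply Lemma 7 to a cheapest schedule for $N$, of length $R+\Delta$. This gives
$$R+\alpha E^*-c(N)\le\frac{2\alpha}{27}\big(n^2\Delta+nR_0\big)-\Delta\le\frac{2\alpha n}{27}R_0\le\Big(\frac1n-\alpha\Big)R_0.$$
So Lemma 5 applies to a schedule of length $R$ and total delay $E^*$.

For part (b), we first analyze Instance 2.

**Lemma 8.** *The instance $I(n_1,n_2,k_1,k_2)$ has $R=k_1+k_2$ and $E^*\ge\min\{n_2k_1,\,n_1k_2\}$. It also has a schedule of length $R+1$ and total delay $k_1$.*

*Proof:* The helpers force $R\ge k_1+k_2$. Equality is attained when $N_1$ transmits $k_2$ times and $N_2$ then transmits $k_1$ times.

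In a schedule of length $R$, no helper is ever idle, so no helper transmits. Consider the first time at which a user of $N_1\cup N_2$ is omniscient. If this user is in $N_1$, then $N_2$ has transmitted at least $k_1$ times, and each of those rounds delayed all of $N_2$. The other case is symmetric.

Finally, let $k_1$ helpers transmit once each. This makes $N_1$ omniscient, and a user of $N_1$ finishes. Only those $k_1$ helpers are delayed, each by one round. ∎

Let $w=\lfloor(n-1)/9\rfloor$, and take $I(2w,4w,3w,6w)$ with $n-6w\ge3w+1$ helpers. Then $R=9w$ and $E^*\ge12w^2$. Every $N\setminus\{i\}$ is a coalition that can run the last schedule of Lemma 8. If a feasible solution has sum-rate $R$, then (2) gives
$$(n-1)(9w+12\alpha w^2)\le n(9w+1+3\alpha w).$$
Thus $\alpha\big(12w^2(n-1)-3wn\big)\le n+9w<2n$. Since $12w^2\le2wn$, it follows that $\alpha(12w^2-5w)<2$. Also $w\ge(n-9)/9$, so
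$$12w^2-5w\ge12\Big(w-\frac5{12}\Big)^2\ge\frac4{27}(n-13)^2.$$
Hence $\alpha<\frac{27}{2(n-13)^2}$, which proves part (b). ∎

### D. Proof of Theorem 3

For part (a), the first bound of Lemma 7 shows that every schedule $\sigma$ of length $R+\Delta$ has $\alpha(E^*-E(\sigma))\le\Delta$. Thus $c(N)=R+\alpha E^*$. Since $4/n^2\le1/n$, Lemma 5 gives a feasible solution with sum-rate $R$ whose cost and sum-payment both equal $c(N)$. No rational pair for $N$ has a smaller sum-rate, a smaller sum-payment or a larger sum-utility.

For part (b), let $a=\lfloor(n-2)/2\rfloor$ and $n_2=n-1-a$. Take $I(1,n_2,a,an_2)$, which has $a$ helpers. We have
$$a(n_2-1)=\Big\lfloor\frac{(n-2)^2}4\Big\rfloor>\frac{(n-3)^2}4\ge\frac1\alpha.$$
By Lemma 8,
$$c(N)\le R+1+\alpha a<R+\alpha an_2\le R+\alpha E^*.$$
Theorem 1(a) gives a feasible solution with sum-payment $c(N)$, and Theorem 2(a) gives one with sum-rate $R$. An optimal solution would have to attain both values. But every pair of sum-rate $R$ has sum-payment at least $R+\alpha E^*>c(N)$. ∎

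### E. Proof of Theorem 4

*Part (a).* Consider any schedule of length $R_0$ for a coalition. By (F1), every user who is idle at least once is omniscient at its end. A user who is never idle gains $R_0$ dimensions. The users who end up omniscient are therefore exactly those of $J=\{i:d_i\le R_0\}$. In particular, $R(J)=R_0$.

There are at most $n$ coalitions of the form $\{i:d_i\le x\}$. For each of them, an integer rate vector of minimum sum can be found in polynomial time [3], [4]. The best of these gives a schedule $\kappa$ of length $R_0$. Its idle sets $A_t$ lie in $J$ and can be computed by (F2).

For each $j\in J$, form $\sigma_j$ as in Lemma 3, with $\rho$ empty. In $\sigma_j$, the users of $J$ are omniscient by time $R_0$ and the other users have no delay, so $|\sigma_j|=R$. The average of $E(\sigma_j)$ over $j\in J$ is at most
$$\sum_t|A_t|\Big(1-\frac{|A_t|}{|J|}\Big)\le\frac{nR_0}4.$$
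Moreover, $E(\sigma_j)\le(n-1)d_{\min}$ when $d_j=d_{\min}$.

Let $\sigma$ be the $\sigma_j$ of least total delay, and set $\eta=\alpha E(\sigma)$. Then $\eta\le\min\{R_0/n,\,d_{\min}\}$ and $\operatorname{cost}(\sigma)=R+\eta$. Compute $y$ as in Lemma 4, and let $S$ be a minor coalition. If $R(S)\ge R$, then $y(S)\le\operatorname{cost}(\sigma)-\eta=R\le c(S)$. Otherwise $y(S)=|S|\eta\le R_0\le c(S)$. Lemma 1 now gives the payments.

*Part (b).* We use the following theorem of Petrank [14]. Consider three disjoint sets of size $\nu$ and a family of triples, each with one element from each set. For some constant $\varepsilon>0$, it is NP-hard to distinguish families that contain $\nu$ disjoint triples from families that contain at most $(1-\varepsilon)\nu$ disjoint triples.

Set $K=38/\varepsilon$. We may assume that there are at least $\nu$ triples, that $\nu\ge10/\varepsilon$, and that $\nu$ is large enough for the bounds on $\alpha(n)$ to apply below.

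Let $X$ be the union of the three sets. For each triple, create two helpers who hold exactly that triple, and let $m$ be the number of helpers. For each of the three sets, create a group of $m$ users who lack exactly that set. Add one user who holds nothing. Then $n=4m+1$, and every schedule for $N$ has length at least $3\nu$.

Suppose that there are $\nu$ disjoint triples. In any $N\setminus\{i\}$, let one helper for each of these triples transmit once. This makes the three groups omniscient without delay, and one of their users finishes. The first $\nu$ broadcasts are linearly independent. Hence the length is at most $3\nu$, the empty user has no delay, and each helper has delay at most $3$. So $c(N\setminus\{i\})\le3\nu+3\alpha m$. By (2) and $n\le5m$, every feasible solution satisfies
$$E(\sigma)\le\frac{3\nu}{\alpha(n-1)}+\frac{3mn}{n-1}\le\frac{19\nu m}{K}+4m<\varepsilon\nu m.$$

Suppose instead that at most $(1-\varepsilon)\nu$ triples are disjoint, and consider the first $\nu$ rounds of any schedule for $N$. No group is omniscient at the start of any of these rounds. A round in which no group is idle must be sent by a helper, and after it all three groups know that helper's triple. The senders of such rounds therefore hold pairwise disjoint triples. So at least $\varepsilon\nu$ rounds delay a whole group, and $E(\sigma)\ge\varepsilon\nu m$.

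By Theorem 1(a), a feasible solution exists in both cases. Its total delay tells the two cases apart. ∎
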